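\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\Fbar}{\overline{\mathbb{F}}}
\newcommand{\Pol}{\mathcal{P}}
\newcommand{\OO}{\mathcal{O}}
\DeclareMathOperator{\LC}{LC}
\DeclareMathOperator{\trdeg}{trdeg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title[Derandomizing the tangency criterion]{Derandomizing the tangency criterion for lower-boundedness}
\author{Claude}
\date{Autonomous unpublished manuscript}
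\subjclass[2020]{14P10, 14Q20, 90C23}

\begin{abstract}
Duc and Hieu test whether a real polynomial is lower-bounded by examining its critical values on an infinitely large sphere. The centre of the sphere has to be T-good, and is drawn at random. We determine how many candidate centres are needed to remove this randomness. For a fixed number $n\ge2$ of variables and degree at most $d$, the answer has order $d^{n-1}$.

Put $B=\binom{n+d-1}{n-1}$. There is an absolute constant $c>0$ such that, if $d\ge\max\{n,10\}$, any list of at most $cB/n$ centres is defeated by a positive polynomial: no centre is T-good, and the criterion gives the wrong answer at each of them. This holds even if the centres depend continuously on the input. Conversely, in a generic list of any length, at most $4B$ centres fail for any one polynomial that involves the last variable. For fixed $n$, this is smaller than the number of coefficients by a factor of order $d$.
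\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

A polynomial $p\in\R[x_1,\dots,x_n]$ is lower-bounded if its infimum on $\R^n$ is finite. Pham \cite{Pham} characterized this property by the values of $p$ at the points where its level sets touch large spheres. Duc and Hieu \cite{DH} turned the characterization into an algorithm. They take a sphere of infinite radius with centre $a\in\R^n$, and use Sturm's theorem to compute the number $v(p,a)$ of tangency values that lie below every real number. Their criterion declares $p$ lower-bounded when $v(p,a)=0$. It requires the centre to be \emph{T-good}, which means that distinct complex tangency points have distinct values. The algorithm obtains such a centre by a random choice, and this is its only probabilistic step.

One would like to replace the random choice by a short list of centres, or by a formula in the coefficients of $p$. A general method goes back to the test sequences of Heintz and Schnorr \cite{HS}; see Koiran \cite{Koiran} for the version based on transcendence degree. Combined with the genericity theorem \cite[Theorem 4.4]{DH}, it gives a list of $\binom{n+d}{n}+1$ centres that contains a T-good one for every polynomial of degree at most $d$. For fixed $n$ this has order $d^n$. Generic centres also appear in the study of bifurcation values at infinity \cite{DT}. We know of no published lower bound on the length of such a list, and of no better upper bound.

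In this paper we find the correct order for each fixed $n\ge2$. Throughout, we put
\[B=\binom{n+d-1}{n-1}.\]
Our main result (Theorems \ref{thm:lower} and \ref{thm:list}) is that, for $d\ge\max\{n,10\}$ and an absolute constant $c>0$,
\begin{center}
\textit{more than $cB/n$ centres are necessary, and $4B+1$ centres are sufficient.}
\end{center}
The lower bound allows the centres to be arbitrary continuous functions of $p$, while the upper bound is achieved by fixed integer points. The polynomials in the lower bound are positive, and yet $v(p,a)\ge1$ at every proposed centre. Thus one cannot escape the bound by omitting the T-goodness test. For $n\ge2$ and $d\ge10$, we also find that the number of random bits needed to choose the centre is $\log_2B+O(\log n)$.

For the lower bound, we make $p$ agree to first order with a negative multiple of the squared distance from $a$ along a complex line. The line need not pass through $a$, so the lines for different centres can be placed where interpolation is efficient. For the upper bound, we show that the bad centres lie on a hypersurface that depends on only $4B$ independent parameters. These parameters come from the restrictions of $p$ and $\nabla p$ to one infinitely distant hyperplane, and of $p$ to one infinitely large sphere. No regularity at infinity is assumed.

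Section \ref{sec:pre} fixes the notation and collects the tools. Section \ref{sec:lower} constructs polynomials with prescribed bad centres. Section \ref{sec:upper} produces the hypersurface. Section \ref{sec:fixed} deduces the bounds on lists and random bits, and gives a deterministic form of the algorithm.

\section{Background and notations}\label{sec:pre}

We assume $n\ge2$, and write $\Pol_{n,d}$ for the space of real polynomials of degree at most $d$ in $x=(x_1,\dots,x_n)$. Over any field we put $\langle x,y\rangle=\sum x_iy_i$ and $|x|^2=\langle x,x\rangle$, without conjugation. We abbreviate $\partial p/\partial x_n$ to $\partial_np$. Transcendence degrees are over $\Q$ unless another field is named.

\subsection{Tangency values and T-good centres}
Let $\F=\R\{\!\{\varpi\}\!\}$ be the real closed field of Puiseux series in a positive infinitesimal $\varpi$, and let $\Fbar=\C\{\!\{\varpi\}\!\}$. We use the Tarski--Seidenberg transfer principle freely \cite{BPR}. We also use the algebraic form of Sard's theorem: if a smooth variety and a regular function on it are defined over a field $L$ of characteristic zero, then the critical values are finite in number and algebraic over $L$.

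For $a\in\R^n$, the set of non-critical tangency points \cite[(3.4)]{DH} is
\[
\Delta(p,a)=\big\{x\in\Fbar^n \mid |x-a|^2=1/\varpi,\ \ x-a\in\Fbar\,\nabla p(x),\ \ \partial_np(x)\ne0\big\}.
\]
Its image $p(\Delta(p,a))$ is finite by Sard's theorem, and is the root set of the tangency value polynomial $\varphi_{p,a}$ of \cite{DH}. The Sturm count $v(p,a)$ is the number of these roots that lie in $\F$ and are smaller than every real number.

\begin{definition}
A centre $a\in\R^n$ is \emph{T-good} for $p$ if $p$ is injective on $\Delta(p,a)$. It is \emph{reliable} for $p$ if, in addition,
\[v(p,a)=0\iff p\text{ is lower-bounded}.\]
The polynomial $p$ is \emph{admissible} if $\partial_np$ is not the zero polynomial.
\end{definition}

\begin{remark}
Every non-constant polynomial becomes admissible after renumbering the variables. Some such hypothesis is needed in \cite[Theorem 5.1]{DH}: for $p=x_1$ the set $\Delta(p,a)$ is empty, so every centre is T-good and none is reliable. We prove reliability directly where we need it, and use neither that theorem nor \cite[Theorem 4.4]{DH}.
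\end{remark}

\begin{lemma}\label{lm:reliable}
Let $a\in\R^n$ be T-good for $p$. Assume that $\partial_np(x)\neq0$ for every $x\in\Fbar^n$ with $|x-a|^2=1/\varpi$ and $x-a\in\Fbar\,\nabla p(x)$. Then $a$ is reliable.
\end{lemma}

\begin{proof}
Suppose that $p$ is not lower-bounded. By transfer, $p$ attains its minimum on the ball $\{|x-a|^2\le1/\varpi\}\subset\F^n$ at some point $x$. The ball contains $\R^n$, so $p(x)$ is smaller than every real number. The critical values of $p$ on $\F^n$ are real numbers, so $\nabla p(x)\ne0$. Hence $x$ lies on the boundary sphere, and $\nabla p(x)$ is a nonzero multiple of $x-a$. Thus $x\in\Delta(p,a)$ and $v(p,a)\ge1$.

Conversely, let $x\in\Delta(p,a)$ have a value in $\F$ that is smaller than every real number. As in \cite[Proposition 4.3]{DH}, the conjugate of $x$ lies in $\Delta(p,a)$ and has the same value, so $x\in\F^n$. By transfer, $p$ has no real lower bound.
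\end{proof}

We shall use the first variation of distance, familiar from the theory of symmetry sets \cite{BGG}. If $x-a=\mu\nabla p(x)$ in a field containing $\C$, and $\partial$ is a derivation that vanishes on $\C$, then
\begin{equation}\label{eq:variation}
\partial|x-a|^2=2\mu\,\partial\big(p(x)\big)-2\langle x-a,\partial a\rangle .
\end{equation}

\subsection{Interpolation at double points}
We need the following part of the Alexander--Hirschowitz theorem. For $k=0$ it is trivial.

\begin{theorem}[\cite{AH}]\label{thm:AH}
Let $\delta\ge5$ and $h(k+1)\le\binom{k+\delta}{k}$. At $h$ general points of $\C^k$, the values and gradients of a polynomial of degree at most $\delta$ can be prescribed arbitrarily.
\end{theorem}

Since $\Q^k$ is Zariski dense, the points can be taken rational. The interpolant can then be chosen to depend linearly on the data, with rational coefficients.

\subsection{Puiseux series at infinity}
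In this subsection and in Section \ref{sec:upper}, series are written in descending powers of their variable. For a nonzero series $f$, possibly vector-valued, $\deg f$ is its largest exponent and $\LC(f)$ is the corresponding coefficient. We put $\LC(0)=0$. We write $f\sim g$ when $f$ and $g$ have the same leading term. If $f\not\sim g$, then $\LC(f-g)$ is one of $\LC(f)$, $-\LC(g)$ and $\LC(f)-\LC(g)$.

Let $L$ be a subfield of $\C\{\!\{1/s\}\!\}$ that contains $s$. Consider the leading coefficients of all series that are algebraic over $L$. We denote by $k(L)$ the smallest algebraically closed subfield of $\C$ that contains them. Part (i) below is a case of Abhyankar's inequality \cite{Abh}.

\begin{lemma}\label{lm:residue}
{\rm(i)} If $L$ is generated over $\Q$ by $s$ and $r$ further elements, then $\trdeg k(L)\le r$.

{\rm(ii)} Let $\OO$ be the ring of holomorphic functions on a connected covering of an open subset of $\C^n$, with coordinates $a$. If $f\in\OO((s^{-1/e}))$ is algebraic over $L(a)$, then $\LC(f)$ is algebraic over $k(L)(a)$.
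\end{lemma}

\begin{proof}
(i) Suppose that $f_0,\dots,f_r$ are algebraic over $L$ and have algebraically independent leading coefficients. After multiplying them by rational powers of $s$, we may assume that they have degree $0$. Every nonzero polynomial in $f_0,\dots,f_r$ with rational coefficients then has degree $0$. Hence $s,f_0,\dots,f_r$ are algebraically independent, which contradicts $\trdeg L\le r+1$.

(ii) Take a nontrivial relation $\sum c_{\alpha j}a^\alpha f^j=0$ with $c_{\alpha j}\in L$. Rescale $f$ and the relation by rational powers of $s$, so that $\deg f=0$ and $\max\deg c_{\alpha j}=0$. The terms of degree $0$ give a nontrivial relation between $a$ and $\LC(f)$ over $k(L)$.
\end{proof}

Let $f$ be a Laurent series in $1/z$ of degree $\gamma>0$, over a field of characteristic zero. If $\sigma_1\sim\sigma_2$ are distinct Puiseux series of positive degree, the binomial expansion gives
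\begin{equation}\label{eq:mean}
f(\sigma_1)-f(\sigma_2)\sim\gamma\LC(f)\,\sigma_1^{\gamma-1}(\sigma_1-\sigma_2).
\end{equation}
This also holds for vector-valued $f$.

\begin{lemma}\label{lm:invert}
Let $E_0\subset E$ be algebraically closed fields of characteristic zero. Let $f_1,f_2\in E((1/z))$ and $\sigma_1,\sigma_2\in E\{\!\{1/t\}\!\}$ have positive degrees and satisfy $f_1(\sigma_1)=f_2(\sigma_2)=t$. If the leading coefficients of $f_1$, $f_2$ and $f_1-f_2$ lie in $E_0$, then so do those of $\sigma_1$, $\sigma_2$ and $\sigma_1-\sigma_2$.
\end{lemma}

\begin{proof}
We have $\LC(f_i)\LC(\sigma_i)^{\deg f_i}=1$, so $\LC(\sigma_i)\in E_0$. For the difference, we may assume that $\sigma_1\sim\sigma_2$ and $\sigma_1\ne\sigma_2$. Now compare leading coefficients in
\[(f_2-f_1)(\sigma_1)=f_2(\sigma_1)-f_2(\sigma_2),\]
using \eqref{eq:mean} on the right.
\end{proof}

\section{Polynomials with prescribed bad centres}\label{sec:lower}

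\subsection{A sufficient condition for failure}
One complex line is enough to spoil a centre.

\begin{lemma}\label{lm:line}
Let $a\in\R^n$ and $\varepsilon>0$. Let $\Lambda\subset\C^n$ be an affine line with a real direction vector $\nu$ such that $\nu_n\ne0$. If $p+\varepsilon|x-a|^2$ and its gradient vanish on $\Lambda$, then $a$ is not T-good for $p$, and $v(p,a)\ge1$.
\end{lemma}

\begin{proof}
Parametrize $\Lambda$ by $x_n$. On $\Lambda$, the function $|x-a|^2$ is a complex polynomial in $x_n$ of degree exactly $2$, because $|\nu|^2>0$. Since $1/\varpi$ is transcendental over $\C$, the equation $|x-a|^2=1/\varpi$ has two distinct solutions $x_n\in\Fbar\setminus\C$. At both points $\nabla p=-2\varepsilon(x-a)$ and $x_n\ne a_n$, so both belong to $\Delta(p,a)$. Their common value $-\varepsilon/\varpi$ lies in $\F$ and is smaller than every real number.
\end{proof}

\begin{example}\label{ex:theta}
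The polynomial $\theta(u)=u^4+2u^2$ is non-negative on $\R$, and satisfies $\theta(\sqrt{-1})=-1$ and $\theta'(\sqrt{-1})=0$. Hence the non-negative sextic $p=\theta(x_1)|x-a|^2$ has $v(p,a)\ge1$. Any line in the hyperplane $x_1=\sqrt{-1}$ parallel to the last axis serves as $\Lambda$.
\end{example}

\subsection{The lower bound}

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. Let $n\ge2$ and $d\ge10$. Assume that $m\le cB/n$ if $d\ge n$, and that $m\le cB/n^7$ if $d<n$. Then, for any continuous maps
\[\alpha_1,\dots,\alpha_m\colon\Pol_{n,d}\to\R^n,\]
there is $p\in\Pol_{n,d}$ such that
\begin{itemize}
\item[(i)] $p(x)\ge\frac12(1+|x|^2)$ for all $x\in\R^n$;
\item[(ii)] for every $j$, the centre $\alpha_j(p)$ is not T-good for $p$, and $v(p,\alpha_j(p))\ge1$.
\end{itemize}
If the maps are constant with values in $\Q^n$, then $p$ can be chosen with rational coefficients.
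\end{theorem}

\begin{proof}
Put
\[
r=\Big\lceil\frac{d}{16n}\Big\rceil,\qquad
\delta=2\Big\lfloor\frac d2\Big\rfloor-4r-1,\qquad
h=\Big\lfloor\frac1{n-1}\binom{n-2+\delta}{n-2}\Big\rfloor .
\]
The integer $\delta$ is odd, and $\delta\ge\max\{5,d/3\}$. For $r=1$ this follows from $d\ge10$. For $r\ge2$ it follows from $d>32$ and $4r\le d/8+4$. We first prove the conclusion for $m=rh$, which implies it for smaller $m$, and then estimate $rh$.

\smallskip
{\bf Claim 1:} \emph{There are $rh$ complex lines $\Lambda_{jl}$, parallel to the last axis, and polynomials $W,q_A\in\Pol_{n,d}$, indexed by lists $A=(a_{jl})\in(\R^n)^{rh}$, with the following properties. The polynomials $W$ and $q_A+|x-a_{jl}|^2$ vanish on $\Lambda_{jl}$ together with their gradients. The map $A\mapsto q_A$ is polynomial. On $\R^n$ one has $W\ge1+|x|^2$ and $|q_A|\le CW$, where $C$ is uniform for $A$ in a compact set.}

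Write $x=(y,u,x_n)$, where $y$ has $n-2$ coordinates and $u=x_{n-1}$. Choose points $y_1,\dots,y_h\in\Q^{n-2}$ as in Theorem \ref{thm:AH}, and put
\[\Lambda_{jl}=\{y=y_l,\ u=\sqrt{-j}\},\qquad 1\le j\le r,\quad 1\le l\le h.\]
For any $a$, the polynomial $-|x-a|^2$ has the form
\begin{equation}\label{eq:form}
-|x|^2+f_0(y)+uf_1(y)+x_nf_2(y).
\end{equation}
Fix $j$. We choose $f_0,f_1,f_2$ of degree at most $\delta$ whose values and gradients at each $y_l$ are those belonging to $a=a_{jl}$. This gives a polynomial $q_j$ of the form \eqref{eq:form} and of degree at most $\delta+1$. By construction, $q_j+|x-a_{jl}|^2$ and its gradient vanish on $\{y=y_l\}$.

By Hermite interpolation there are univariate rational polynomials $H_j$, of degree at most $2r-1$, with $H_j(-j)=1$, with $H_j(-i)=0$ for $i\neq j$, and with $H_j'(-i)=0$ for all $i\in\{1,\dots,r\}$. Put
\[
q_A=\sum_{j=1}^rH_j(u^2)\,q_j,\qquad
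W=(1+|x|^2)^{(\delta+1)/2}\prod_{j=1}^r(u^2+j)^2 .
\]
Both have degree at most $4r+\delta+1\le d$, and they have the required behaviour along the lines. On $\R^n$, the ratios $H_j(u^2)/\prod_i(u^2+i)^2$ and $q_j/(1+|x|^2)^{(\delta+1)/2}$ are bounded, uniformly for $A$ in a compact set. This proves the claim. Note that $W$ and the map $A\mapsto q_A$ have rational coefficients.

\smallskip
{\bf Claim 2:} \emph{The conclusion of the theorem holds for $m=rh$.}

Let $\alpha=(\alpha_1,\dots,\alpha_m)$, and let $K\subset\R^{nm}$ be the closed unit ball around $\alpha(W)$. For a rational $\varepsilon>0$, put $p_A=W+\varepsilon q_A$. If $\varepsilon$ is small enough, then $p_A\ge W/2$ and $\alpha(p_A)\in K$ for all $A\in K$. By Brouwer's fixed point theorem, there is $A\in K$ with $\alpha(p_A)=A$. The polynomial $p=p_A$ satisfies (i). Lemma \ref{lm:line}, applied to each line $\Lambda_{jl}$, gives (ii). If $\alpha$ is a rational constant, then $A$ and $p_A$ are rational.

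\smallskip
{\bf Claim 3:} \emph{One has $rh\ge cB/n$ for $d\ge n$, and $rh\ge cB/n^7$ for $d<n$.}

Put $b_j=\binom{n-2+j}{n-2}$. Then $B=b_d(n-1+d)/(n-1)$. Since $b_\delta\ge n-1$, we also have $h\ge b_\delta/(2n)$.

If $d\ge n$, then $B\le(4d/n)b_d\le64rb_d$ and $d-\delta\le4r+2\le7d/n$. Therefore
\[\frac{b_d}{b_\delta}\le\Big(\frac d\delta\Big)^{n-2}\le\Big(1+\frac{21}n\Big)^n\le\exp(21),\]
and $rh\ge B/(128\exp(21)\,n)$.

If $d<n$, then $r=1$, $d-\delta\le6$ and $B\le2b_d$. Since $b_j/b_{j-1}\le n$, we get $h\ge B/(4n^7)$.
\end{proof}

\begin{remark}
Algorithm 3 of \cite{DH} checks a sufficient condition for T-goodness before it uses $v(p,a)$. On the polynomial of Theorem \ref{thm:lower}, any such check must reject all $m$ centres. Without the check, the answer is wrong at all of them.
\end{remark}

\subsection{Centres in a parametrized family}
Another common way to find a generic point is to move along a fixed curve until a suitable point appears. For $n\ge4$, a whole curve can consist of bad centres.

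\begin{proposition}\label{prop:curve}
Let $k\ge1$ and $n\ge2k+2$. Let $\beta\colon\R^k\to\R^n$ be a polynomial map of degree at most $e$ whose first $k$ coordinates are $\tau_1,\dots,\tau_k$. There is a non-negative polynomial $p$ of degree at most $2e+4$ such that, for every $\tau\in\R^k$, the centre $\beta(\tau)$ is not T-good and $v(p,\beta(\tau))\ge1$.
\end{proposition}

\begin{proof}
With $\theta$ as in Example \ref{ex:theta}, put
\[p=\theta(x_{2k+1})\,\big|x-\beta(x_{k+1},\dots,x_{2k})\big|^2 .\]
Fix $\tau$ and put $a=\beta(\tau)$. Impose the conditions $(x_{k+1},\dots,x_{2k})=\tau$, $x_{2k+1}=\sqrt{-1}$, $x_i=0$ for $2k+1<i<n$, and
\[\Big\langle x-a,\frac{\partial\beta}{\partial\tau_j}(\tau)\Big\rangle=0,\qquad j=1,\dots,k.\]
The last $k$ equations express $x_1,\dots,x_k$ in terms of $x_n$. We obtain a line with a real direction vector $\nu$ such that $\nu_n=1$. On this line, the same equations cancel the terms of $\nabla p$ that come from differentiating $\beta$. Hence $p=-|x-a|^2$ and $\nabla p=-2(x-a)$ there, and Lemma \ref{lm:line} applies.
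\end{proof}

\begin{example}
For $n\ge4$, a single non-negative polynomial of degree $2n+4$ defeats every point of the moment curve $(\tau,\tau^2,\dots,\tau^n)$.
\end{example}

\section{A hypersurface containing the unreliable centres}\label{sec:upper}

The coefficients of $p$ may generate a field of transcendence degree $\binom{n+d}{n}=B(n+d)/n$. This section shows that transcendence degree $4B$ is always enough to confine the unreliable centres.

\begin{theorem}\label{thm:hypersurface}
Let $p\in\Pol_{n,d}$ be admissible. There are a field $k\subset\C$ with $\trdeg k\le4B$ and a nonzero polynomial $Q\in k[a_1,\dots,a_n]$ such that every $a\in\R^n$ with $Q(a)\ne0$ is reliable for $p$.
\end{theorem}

\begin{proof}
For $a\in\C^n$, put $\Gamma_a=\{x\in\C^n\mid x-a\in\C\,\nabla p(x)\}$. We shall use the following observation twice.
\begin{itemize}
\item[$(*)$] Let $g$ be a nonzero holomorphic function on a connected covering of an open subset of $\C^n$. If $g$ is algebraic over $k(a)$, then its zeros lie above the zeros of a nonzero polynomial in $k[a]$.
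\end{itemize}
Indeed, one takes the constant term of an equation of least degree for $g$ over $k[a]$.

\smallskip
{\bf Claim 1:} \emph{There are a rational linear form $\ell$, an integer $e\ge1$, an algebraically closed field $k_1\subset\C$ with $\trdeg k_1\le2B$, and a nonzero $P_0\in k_1[a]$ with the following property. Let $U=\{P_0\ne0\}\subset\C^n$, let $\widetilde U$ be its universal covering, and let $\OO$ be the ring of holomorphic functions on $\widetilde U$. Then there are series $x^1,\dots,x^D\in\OO((1/z))^n$, algebraic over $\C(a,z)$, such that:}
\begin{itemize}
\item[(a)] \emph{$\deg x^i=e$ and $\ell(x^i)=z^e$, and the substitutions $z\mapsto\zeta z$ with $\zeta^e=1$ permute the $x^i$;}
\item[(b)] \emph{for $\tilde a\in\widetilde U$ above $a$ and large $z$, the series $x^i(\tilde a,z)$ converge and give all points of $\Gamma_a\cap\{\ell=z^e\}$, and $\partial_np$ vanishes at none of them;}
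\item[(c)] \emph{for $a\in U$, each coordinate satisfies a monic equation over $\C[\ell]$ on $\Gamma_a$;}
\item[(d)] \emph{with $t_i=p(x^i)$, the leading coefficients of $x^i$, $x^i-x^j$, $t_i$ and $t_i-t_j$ are algebraic over $k_1(a)$, and $\LC(t_i)$ has no zeros if $t_i\neq0$.}
\end{itemize}

Regard $a=x-\mu\nabla p(x)$ as a vector of polynomials in $(x,\mu)$. Its coordinates are algebraically independent, as one sees by setting $\mu=0$. The ring $\C(a)[x]$ has fraction field $\C(x,\mu)$, because $\mu=(x_n-a_n)/\partial_np$. So it is the coordinate ring of an affine curve over $\C(a)$.

Choose a rational linear form $\ell$ that vanishes at none of the finitely many points at infinity of this curve, and put $s=\ell(x)$. Then $\C(a)[x]$ is finite over $\C(a)[s]$, and $x/s$ is finite at infinity. Let $D=[\C(x,\mu):\C(a,s)]$. The characteristic polynomial of each coordinate $x_l$ gives an equation
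\begin{equation}\label{eq:monic}
x_l^D+\sum_{j=1}^Dc_{lj}(a,s)\,x_l^{D-j}=0,\qquad c_{lj}\in\C(a)[s],\quad\deg_sc_{lj}\le j .
\end{equation}

Complete $s$ to a system of rational linear coordinates $(s,\eta)$. As polynomials in the $n-1$ variables $\eta$, each of $p$ and $\partial p/\partial s$ has at most $B$ coefficients, and these lie in $\C[s]$. Let $L_1\subset\C(s)$ be generated over $\Q$ by $s$ and these coefficients, and put $k_1=k(L_1)$. Lemma \ref{lm:residue}(i) gives $\trdeg k_1\le2B$.

Both $p$ and all components of $\nabla p$ belong to $L_1[\eta]$. Hence $(\eta,\mu)\mapsto a$ is a polynomial map of affine $n$-space defined over $L_1$, and it is generically finite of degree $D$. There is therefore a nonzero $P\in L_1[a]$ such that, above $\{P\ne0\}$, this map is finite \'etale and $\partial_np$ has no zeros. These properties persist when $s$ is specialized to a complex number outside a finite set. Write
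\[P=s^{\kappa}\big(P_0(a)+O(1/s)\big),\qquad 0\ne P_0\in k_1[a].\]

Let $U_0$ be an open ball with closure in $U$. For large $s_0$, the polynomial $P$ has no zeros on $U_0\times\{|s|>s_0\}$. So $(x,\mu)\mapsto(a,s)$ is an unramified $D$-sheeted covering above this set. It becomes trivial after the substitution $s=z^e$ with $e=D!$. The $x$-components of its sheets are Laurent series in $z$ with coefficients holomorphic on $U_0$. By \eqref{eq:monic}, they are $O(z^e)$ for general $a$, so the coefficients of higher powers vanish identically. These sets of $D$ series agree on overlapping balls, and so define series $x^1,\dots,x^D$ on $\widetilde U$. This proves (a) and (b).

Up to sign, the $c_{lj}$ are the elementary symmetric functions of the $l$-th coordinates of the $x^i$. Their coefficients as polynomials in $s$ are thus holomorphic on $U$. By continuity, \eqref{eq:monic} holds on $\Gamma_a$ for every $a\in U$. This is (c).

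Finally, $x^i$ and $t_i$ are algebraic over $L_1(a)$, so Lemma \ref{lm:residue}(ii) gives the first part of (d). By $(*)$, the second part holds after multiplying $P_0$ by a nonzero element of $k_1[a]$ and pulling the series back to the new covering.

\smallskip
We now take the value of $p$ as the parameter. Suppose that $\gamma=\deg t_i>0$. The function $\LC(t_i)$ has no zeros on the simply connected space $\widetilde U$, so $t_i$ is the $\gamma$-th power of a series of degree $1$ with invertible leading coefficient. Inverting this series shows that $t_i(\sigma)=t$ has exactly $\gamma$ Puiseux solutions $\sigma$ of positive degree. They lie in $\OO((t^{-1/\gamma}))$, and at each point of $\widetilde U$ they specialize to all the solutions of positive degree.

We call the finitely many series $X=x^i(\sigma)$ obtained in this way \emph{branches}. For distinct branches $X$ and $Y$, put
\[\rho_X=|X-a|^2,\qquad g_{XY}=\LC(\rho_X-\rho_Y)\in\OO .\]

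\smallskip
{\bf Claim 2:} \emph{One has $\deg\rho_X>0$ and $g_{XY}\ne0$. If $g_{XY}$ is not constant, then $\nabla g_{XY}=-2\LC(X-Y)$.}

Substitution of $\sigma$ for $z$ is an injective ring homomorphism. By (b), it follows that $\partial_np(X)\ne0$ and that $X-a$ is a multiple of $\nabla p(X)$. Apply \eqref{eq:variation} to the derivations $\partial/\partial a_l$, acting on coefficients. Since $p(X)=t$, we obtain
\[\nabla_a\rho_X=-2(X-a),\qquad\nabla_a(\rho_X-\rho_Y)=-2(X-Y).\]
The first identity gives $\deg\rho_X\ge\deg X>0$. The second gives the other two assertions.

\smallskip
{\bf Claim 3:} \emph{Let $\tilde a\in\widetilde U$ lie above $a\in\R^n$. If no $g_{XY}$ vanishes at $\tilde a$, then $a$ is reliable.}

Let $x\in\Fbar^n$ satisfy $|x-a|^2=1/\varpi$ and $x-a\in\Fbar\,\nabla p(x)$. The equations in (c) hold at $x$ by the Nullstellensatz. Hence $\ell(x)\notin\C$, and $x$ is algebraic over $\C(\varpi)$. If $\partial_np(x)=0$, then $\ell$ takes all but finitely many complex values on $\Gamma_a\cap\{\partial_np=0\}$, contrary to (b). By Lemma \ref{lm:reliable}, it remains to show that $a$ is T-good.

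Suppose that $x\ne y$ in $\Delta(p,a)$ and $p(x)=p(y)$. Formula \eqref{eq:variation} for the derivation $d/d\varpi$ shows that $p(x)\notin\C$. So $\C(x,y)$ is algebraic over $\C(p(x))$, and it has a $\C$-embedding into $\C\{\!\{1/t\}\!\}$ that sends $p(x)$ to $t$. The images $\hat x\ne\hat y$ are algebraic, hence convergent, and $|\hat x-a|^2=|\hat y-a|^2$.

Since $p(\hat x)=t$, the series $\hat x$ has positive degree. By (c), so does $\ell(\hat x)$. Let $\sigma_0$ be an $e$-th root of $\ell(\hat x)$. By (b), there is an index $i$ with $\hat x=x^i(\tilde a,\sigma_0)$ along a sequence $t\to+\infty$, and hence identically. Then $t_i(\tilde a,\sigma_0)=t$, so $\hat x$ is the specialization at $\tilde a$ of a branch $X$. Likewise $\hat y$ is the specialization of a branch $Y$, and $Y\ne X$. All coefficients of $\rho_X-\rho_Y$ vanish at $\tilde a$. In particular $g_{XY}(\tilde a)=0$, a contradiction.

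\smallskip
{\bf Claim 4:} \emph{The coordinates of $\LC(X-Y)$ are algebraic over $k_1(a)$.}

Let $E$ be an algebraic closure of the fraction field of $\OO$, and let $E_0$ be the algebraic closure of $k_1(a)$ in $E$. Write $X=x^i(\sigma_1)$ and $Y=x^j(\sigma_2)$. By (d) and Lemma \ref{lm:invert}, the leading coefficients of $\sigma_1$, $\sigma_2$ and $\sigma_1-\sigma_2$ lie in $E_0$, for any such representation. Hence $\LC(X)$ and $\LC(Y)$ lie in $E_0^n$. This settles the case $X\not\sim Y$.

Suppose that $X\sim Y$. By (a) we have $\ell(\LC(x^i))=\ell(\LC(x^j))=1$, and so $\sigma_1^e\sim\sigma_2^e$. Using the permutations in (a), we may change $j$ and multiply $\sigma_2$ by a root of unity so that $\sigma_1\sim\sigma_2$. Now
\[X-Y=(x^i-x^j)(\sigma_1)+\big(x^j(\sigma_1)-x^j(\sigma_2)\big).\]
The leading coefficient of the first summand lies in $E_0^n$ and in the kernel of $\ell$. By \eqref{eq:mean}, the second summand is zero or has leading coefficient
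\[e\,\LC(\sigma_1)^{e-1}\LC(\sigma_1-\sigma_2)\,\LC(x^j),\]
which lies in $E_0^n$ and outside the kernel of $\ell$. The two leading terms therefore cannot cancel, and $\LC(X-Y)\in E_0^n$.

\smallskip
Claims 2 and 4 control each $g_{XY}$ up to an additive constant. The last claim controls all these constants at once. Choose $\tilde a_*\in\widetilde U$, above a point $a_*$ with algebraic coordinates, at which none of the functions $g_{XY}$ and $\LC(\rho_X)$ vanishes.

\smallskip
{\bf Claim 5:} \emph{All the numbers $g_{XY}(\tilde a_*)$ lie in one field $k_2\subset\C$ with $\trdeg k_2\le2B$.}

Let $w$ be a new variable. Modulo $|x|^2-w$, the polynomial $p(a_*+x)$ equals $p_0+x_np_1$, where $p_0$ and $p_1$ have degree at most $d$ in $x_1,\dots,x_{n-1}$ and coefficients in $\C[w]$. Let $L_2\subset\C\{\!\{1/w\}\!\}$ be generated over $\Q$ by $w$ and these coefficients, and put $k_2=k(L_2)$. Then $\trdeg k_2\le2B$. By Sard's theorem, the critical values of $p$ on the sphere $|x-a_*|^2=w$ are algebraic over $L_2$.

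Let $X_1,X_2$ be the specializations of $X,Y$ at $\tilde a_*$, and put $\rho_i=|X_i-a_*|^2$. By the choice of $\tilde a_*$, we have $\deg\rho_i>0$ and $g_{XY}(\tilde a_*)=\LC(\rho_1-\rho_2)$. Choose $M$ such that the coordinates of both $X_i$ lie in $\C((t^{-1/M}))$. Write $\deg\rho_i=\gamma_i/M$, and put $N=\gamma_1\gamma_2$. Choose $N$-th roots $\omega_i$ of $\rho_i$, with $\omega_1\sim\omega_2$ if $\rho_1\sim\rho_2$.

The series $\omega_i^{N/\gamma_i}$ belongs to $\C((t^{-1/M}))$ and has degree $1/M$. Every element of that field is therefore a Laurent series in $1/\omega_i$. In particular $X_i=Z_i(\omega_i)$ for some $Z_i\in\C((1/z))^n$. The point $Z_i$ lies on the sphere $|x-a_*|^2=z^N$, and $\nabla p(Z_i)$ is a multiple of $Z_i-a_*$. With $z=w^{1/N}$, the series $f_i=p(Z_i)$ is thus a critical value as above. Hence the leading coefficients of $f_1$, $f_2$ and $f_1-f_2$ lie in $k_2$.

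Since $f_i(\omega_i)=t$, Lemma \ref{lm:invert} shows that the leading coefficients of $\omega_1$, $\omega_2$ and $\omega_1-\omega_2$ lie in $k_2$. So does that of $\rho_1-\rho_2=\omega_1^N-\omega_2^N$. This is immediate if $\rho_1\not\sim\rho_2$, and follows from \eqref{eq:mean} otherwise.

\smallskip
We can now finish the proof. Let $k$ be the algebraic closure of $k_1k_2$ in $\C$, so that $\trdeg k\le4B$. Let $g=g_{XY}$. If $g$ is constant, it has no zeros by Claim 2. Assume that it is not constant.

By Claims 2 and 4, each partial derivative of $g$ is algebraic over $k(a)$. Its Taylor series at $\tilde a_*$ therefore has a finite orbit under the automorphisms of $\C$ over $k$, so its Taylor coefficients lie in $k$. Together with Claim 5, this shows that all Taylor coefficients of $g$ at $\tilde a_*$ lie in $k$.

The field $\C(a,X)$ has transcendence degree one over $\C(a)$ and contains $t$, and the same holds for $Y$. So $\rho_X-\rho_Y$ is algebraic over $\C(a,t)$. By Lemma \ref{lm:residue}(ii) with $L=\C(t)$, the function $g$ is algebraic over $\C(a)$. A relation $\sum c_{\alpha j}(a-a_*)^\alpha g^j=0$ amounts to a homogeneous linear system over $k$ in finitely many unknowns $c_{\alpha j}$. It has a nonzero solution over $\C$, and hence over $k$. Thus $g$ is algebraic over $k(a)$.

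By $(*)$, the zeros of $g$ lie above those of a nonzero polynomial in $k[a]$. Let $Q$ be the product of $P_0$ and these polynomials, over all non-constant $g_{XY}$. Claim 3 completes the proof.
\end{proof}

\begin{example}
For $p=x_n^2$ there are two branches, $(a_1,\dots,a_{n-1},\pm t^{1/2})$. Here $\rho_X-\rho_Y=-4a_nt^{1/2}$, and one can take $Q=a_n$. The centres with $a_n=0$ are indeed not T-good.
\end{example}

\section{Deciding lower-boundedness with fixed centres}\label{sec:fixed}

\subsection{The number of centres and of random bits}
Call a list of centres \emph{universal} for $\Pol_{n,d}$ if, for each admissible $p\in\Pol_{n,d}$, at most $4B$ of its entries are unreliable. We pass from Theorem \ref{thm:hypersurface} to such lists by the standard transcendence degree argument; compare \cite{Koiran}.

\begin{theorem}\label{thm:list}
Let $n\ge2$ and $d,M\ge1$. Every list of $M$ centres whose $nM$ coordinates are algebraically independent over $\Q$ is universal. The set of universal lists contains a nonempty Zariski open subset of $\R^{nM}$. In particular, it contains lists of integer points.
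\end{theorem}

\begin{proof}
Take a list with algebraically independent coordinates and an admissible $p$. Let $k$ and $Q$ be given by Theorem \ref{thm:hypersurface}. Suppose that $r$ entries are unreliable. Each is a zero of $Q$, so together with $k$ they generate a field of transcendence degree at most $4B+r(n-1)$. This field contains $rn$ algebraically independent numbers. Hence $r\le4B$.

Reliability is a first-order condition on $(p,a)$ over the reals. Indeed, T-goodness says that injectivity holds for all small real $\varpi>0$. The inequality $v(p,a)\ge1$ says that for every real $\gamma$, and all small real $\varpi>0$, one of the tangency values is real and less than $\gamma$. So the lists that are not universal form a semi-algebraic set. This set misses the dense set of lists with algebraically independent coordinates. It therefore has empty interior, and lies in a proper algebraic subset.
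\end{proof}

A \emph{rule with $b$ random bits} is a family of $2^b$ continuous maps $\Pol_{n,d}\to\R^n$. Its \emph{failure probability} is the maximum, over admissible $p\in\Pol_{n,d}$, of the fraction of these maps whose value at $p$ is not T-good for $p$.

\begin{corollary}\label{cor:main}
Let $n\ge2$ and $d\ge10$, and let $c$ be the constant of Theorem \ref{thm:lower}.
\begin{itemize}
\item[(i)] Let $m$ be the least length of a list that contains a T-good centre for every admissible $p\in\Pol_{n,d}$. If $d\ge n$, then
\[cB/n<m\le4B+1 .\]
The same bounds hold if the centres may depend continuously on $p$. For fixed $n$, both bounds have order $d^{n-1}$.
\item[(ii)] If $d\ge n$, the least failure probability of a rule with $b$ random bits lies between $\min\{1,\lfloor cB/n\rfloor2^{-b}\}$ and $4B\,2^{-b}$.
\item[(iii)] The least number of random bits that allows failure probability at most $1/2$ is $\log_2B+O(\log n)$, with an absolute implied constant.
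\end{itemize}
All three statements remain true if the requirement that the centre be T-good is replaced by the requirement that the criterion give the correct answer there.
\end{corollary}

\begin{proof}
The upper bounds come from universal lists of lengths $4B+1$ and $2^b$. The lower bounds come from Theorem \ref{thm:lower}, applied to as many of the maps as it allows. The polynomial it produces is admissible by its property (i). At the centres concerned both requirements fail, whereas at a reliable centre both hold.
\end{proof}

\subsection{A deterministic algorithm}
A universal list also removes the need to test T-goodness.

\begin{algorithm}
\caption{Deciding lower-boundedness with fixed centres}\label{alg:fixed}
\begin{flushleft}
\textbf{Input:} a non-constant $p\in\Pol_{n,d}$

\textbf{Fixed data:} a universal list of $8B+1$ points of $\mathbb Z^n$

\textbf{Output:} \texttt{true} if $p$ is lower-bounded, and \texttt{false} otherwise
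\end{flushleft}
\begin{itemize}
\item[\rm 1:] Renumber the variables so that $p$ is admissible
\item[\rm 2:] For each $a$ in the list, compute $\varphi_{p,a}$ and $v(p,a)$
\item[\rm 3:] Return \texttt{true} if $v(p,a)=0$ for a majority of the entries, else \texttt{false}
\end{itemize}
\end{algorithm}

\textit{Description}. Step 2 of Algorithm \ref{alg:fixed} uses the elimination and the Sturm count of \cite{DH}, which are defined at every centre. The list depends only on $n$ and $d$. Universality is a first-order condition with rational coefficients, so in principle a list can be found by enumeration. We claim no bound on the cost of this precomputation or on the size of the entries.

\textit{Correctness}. By Theorem \ref{thm:list} the list exists, and at least $4B+1$ of its $8B+1$ entries are reliable for $p$. These entries form a majority.

\section*{Conclusions and Discussion}

For fixed $n\ge2$, the random centre in the tangency criterion can be replaced by a list of order $d^{n-1}$ centres, and by no list of smaller order. Letting the centres depend continuously on the input does not change this order. The lower bound concerns the choice of centres for this criterion. It is not a bound on the running time of other methods, and it does not cover discontinuous choices, such as those based on the bit size of rational coefficients.

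When $n$ also grows and $d\ge\max\{n,10\}$, our bounds differ by a factor of order $n$. The proof of Theorem \ref{thm:list} uses only one equation for each unreliable centre, although fixing a point takes $n$ equations. It remains open whether $O(B/n)$ centres suffice in this range, and whether universal lists with small integer entries can be constructed efficiently.

\end{document}
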